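# A short proof of the asymptotic bias and variance formulas for circular local likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Di Marzio et al. (2018) derived the asymptotic bias and variance of circular local likelihood estimators from a formal linearization. We prove that linearization by multiplying the likelihood equations by the estimation error and using $0\le e^t-1-t\le t(e^t-1)$. No consistency argument or fixed point theorem is needed. For non-negative kernels and under the original assumptions, we obtain the linearized equations and the mean and variance of the linear term, with stated remainders. For even degrees, one term has to be restored to the published bias. For light-tailed kernels, subject in general to a rate condition, the remainders are negligible for the estimator itself. For von Mises kernels the rate condition is automatic in degrees one and two. Examples show that neither restriction can simply be dropped.

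**Keywords** Circular data · Density estimation · Linearization · Local likelihood · von Mises kernel

**Mathematics Subject Classification** 62G07

## 1 Introduction

A vector of $d$ angles is a point of a torus, so a local model for its density should be periodic. Di Marzio et al. (2018) use a polynomial in sines for the log-density, and fit it by kernel-weighted likelihood. Their main result, Theorem 1, gives the asymptotic bias and variance of the fitted coefficients.

Local likelihood density estimation is due to Loader (1996), whose asymptotics concern compactly supported kernels, and to Hjort and Jones (1996). Strähl et al. (2020) treat log-quadratic fits in $\mathbb R^d$ under an exponential moment condition on the kernel.

The difficult step is to replace the implicitly defined estimator by a linear statistic. Di Marzio et al. (2018) do this by a Taylor expansion which presupposes consistency, and they deduce consistency afterwards. The complete arguments known to us work in a neighbourhood of the target. Dovgal (2016), for example, first confines the estimator to a small ball and then compares Hessians on that ball. The general inequalities of Kuchibhotla (2018) combine a bound for the Jacobian on a ball with Banach's fixed point theorem.

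Here that step is replaced by one scalar inequality. The remainder of the exponential is non-negative, and the likelihood equations themselves bound its integral, wherever their solution lies. The device of multiplying an estimating equation by its unknown is borrowed from empirical likelihood (Owen 1990). We have not seen it used in this way for local likelihood. The Taylor calculation of the mean is essentially that of Di Marzio et al. (2018).

The original theorem is written with an undefined sign $\approx$. It cannot refer to exact moments of the estimator: with a compactly supported kernel, there is positive probability that no observation receives weight and the estimator does not exist. As in the original proof, asymptotic bias and variance will mean the moments of the linear term. Theorem 1 proves the result in this sense under the original assumptions, after correcting the formula for even degrees. Corollary 1 proves the stronger statement that all errors are negligible. This needs further conditions, because it is false in general.

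Section 2 describes the estimator. Section 3 states the results and gives counterexamples to stronger readings, and Sect. 4 discusses their scope. Proofs are in the Appendix.

## 2 The model

Let $\Theta_1,\dots,\Theta_n$ be a random sample from a density $f$ on the torus $[-\pi,\pi)^d$. After a rotation, the estimation point is $0$. Unmarked integrals are over the torus, and $|\cdot|$ is the maximum norm. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

The kernel is $K(u)=\prod_jK_{\kappa_j}(u_j)$. Each $K_\kappa$ is a continuous symmetric circular density whose mass outside any neighbourhood of $0$ vanishes as $\kappa\to\infty$. Non-negativity is also implicit in the original paper, whose likelihood inequality and existence argument rely on it.

Fix $p\ge1$ and put $S_u=(\sin u_1,\dots,\sin u_d)'$. Let $A(u)\in\mathbb R^N$ list the monomials $\prod_j\sin^{k_j}(u_j)/k_j!$ of total degree at most $p$, beginning with $1$. Thus $|A|\le1$. Each monomial is listed once. The Kronecker notation of the original paper describes the same model, but its repetitions make the Jacobian singular when $d,p\ge2$.

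The estimator $\hat a$ maximizes $\mathcal L(a)=n^{-1}\sum_iK(\Theta_i)A(\Theta_i)'a-\int Ke^{A'a}$. Equivalently, it solves

$$\frac1n\sum_{i=1}^nA(\Theta_i)K(\Theta_i)=\int AKe^{A'a}.\tag{1}$$

Existence and uniqueness go back to Loader (1996), and can be seen as follows. A nonzero sin-polynomial $A'v$ vanishes only on a null set. Hence $\mathcal L$ is strictly concave and, almost surely, any $N$ of the vectors $A(\Theta_i)$ are linearly independent. Suppose that at least $N$ observations lie in $\{K>0\}$, and follow a ray $a=tv$, $t\to\infty$. If $A'v>0$ somewhere in $\{K>0\}$, the integral in $\mathcal L$ grows exponentially. Otherwise the sum is a negative multiple of $t$. So $\mathcal L\to-\infty$ along every ray, and there is a unique maximizer. The number of observations in $\{K>0\}$ is binomial, with mean at least $n\min f/\int K^2$ by the Cauchy–Schwarz inequality.

Let $m=p+1$ for odd $p$ and $m=p+2$ for even $p$, and suppose that $g=\log f$ is of class $C^m$ on the torus. Let $\tilde a_k$ collect the derivatives of order $k$ at $0$ of $y\mapsto g(\arcsin y_1,\dots,\arcsin y_d)$. Taylor's theorem gives

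$$g(u)=A(u)'\tilde a+\sum_{k=p+1}^mG_k(u)+o(|u|^m),\qquad G_k(u)=\frac{(S_u')^{\otimes k}\tilde a_k}{k!},\tag{2}$$

where the target $\tilde a$ lists the distinct derivatives of order at most $p$. These are the coefficients that the original proof requires. They agree with the derivatives of $g$ itself for $k\le2$, but not in general. For instance, $\tilde a_3=g'''(0)+g'(0)$ when $d=1$.

## 3 Accuracy

### 3.1 Asymptotics

Define a weight, the Jacobian, the score and the linear term by

$$w=Ke^{A'\tilde a},\qquad \tilde J=\int AA'w,\qquad s=\frac1n\sum_{i=1}^nA(\Theta_i)K(\Theta_i)-\int Aw,\qquad \ell=\tilde J^{-1}s.$$

The matrix $\tilde J$ is positive definite, but it degenerates as the kernel concentrates. We therefore also measure errors in the norm $\|v\|=(v'\tilde Jv)^{1/2}$. Put

$$\phi(u)=\|\tilde J^{-1}A(u)\|=\max_{\|v\|=1}|A(u)'v|,\qquad \eta(T)=\int_{\{\phi>T\}}\phi^2e^{\phi/T}w .$$

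**Theorem 1** *Let $d,p\ge1$, let $K\ge0$ and $\log f\in C^m$ be as in Sect. 2, and suppose that, as $n\to\infty$,*

(a) *$\kappa_j\to\infty$ for every $j$;*

(b) *$n^{-1}\int K^2\to0$.*

*Then $\hat a$ exists and is unique with probability tending to one, and*

$$\tilde J(\hat a-\tilde a)=s+o_P(|\hat a-\tilde a|).\tag{3}$$

*Whenever $\hat a$ exists, it satisfies, for every $T>0$,*

$$\|\hat a-\tilde a-\ell\|\le\{T\|\ell\|+\eta(T)\}\,\|\hat a-\tilde a\|.\tag{4}$$

*The asymptotic bias is*

$$\mathrm E[\ell]=\tilde J^{-1}\int A(u)K(u)\{B(u)+o(|u|^m)\}\,du,\tag{5}$$

*where, with $D_f$ the gradient of $f$,*

(i) *for odd $p$, $B=f(0)G_{p+1}$;*

(ii) *for even $p$, $B=f(0)G_{p+1}+f(0)G_{p+2}+S_u'D_f(0)\,G_{p+1}$.*

*In both cases the asymptotic variance is*

$$\mathrm{Var}[\ell]=\frac1n\tilde J^{-1}\int A(u)A(u)'K^2(u)\{f(0)+O(|u|^{1/2})\}\,du\;\tilde J^{-1}.\tag{6}$$

*The remainder in (5) is a bounded function independent of $n$ and $K$. Formula (6) means that, as a quadratic form, $\mathrm{Var}[\ell]$ lies between the matrices obtained with remainders $\pm C|u|^{1/2}$, where $C$ depends only on $f$ and $d$.*

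*Proof* Given in the Appendix. □

Assumption (b) is equivalent to the original one, because $\int K^2$ is the largest diagonal entry of $\int AA'K^2$. Dropping the remainders in (5) and (6) leaves

$$b=\tilde J^{-1}\int AKB,\qquad \Sigma=\frac{f(0)}n\tilde J^{-1}\int AA'K^2\;\tilde J^{-1}.$$

These are the published expressions, apart from the first summand in (ii), which is discussed in Remark 2.

To compare the remainders with a bandwidth, suppose that for some $\gamma>0$ and some $h_j\to0$,

$$c\,\mathbf 1\{|t|\le h_j\}\le h_jK_{\kappa_j}(t)\le C\exp(-c|t/h_j|^\gamma),\qquad |t|\le\pi.\tag{7}$$

Write

$$h=\max_jh_j,\qquad H=\prod_jh_j,\qquad \sigma=(nH)^{-1/2},\qquad \lambda=(\min_jh_j)^{-\max(p-\gamma,0)}.$$

**Corollary 1** *Under the assumptions of Theorem 1 and (7),*

$$\|\mathrm E[\ell]-b\|=o(h^m),\qquad \mathrm{Var}[\ell]=\{1+o(1)\}\Sigma\ \text{ as quadratic forms}.\tag{8}$$

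*Suppose also that*

(c) *$\lambda(\sigma+h^p)\to0$, which is automatic if $p\le\gamma$.*

*Then*

$$\hat a-\tilde a=(b+r_1)+(\ell-\mathrm E[\ell]+r_2),\tag{9}$$

*where $r_1$ is non-random, $\|r_1\|=o(h^m)$ and $\|r_2\|=o_P(\sigma)$.*

The norm controls each coefficient at its natural scale. By (13) below, the entry of $v$ with exponents $k_1,\dots,k_d$ is $O(\|v\|/\prod_jh_j^{k_j})$.

*Remark 1* Let $W$ be a continuous, symmetric, compactly supported density with $W(0)>0$. Its rescalings satisfy (7) with $\gamma=p$, so (9) holds in every degree under (a) and (b).

The von Mises kernel satisfies (7) with $h_j=\kappa_j^{-1/2}$ and $\gamma=2$, since $2t^2/\pi^2\le1-\cos t\le t^2/2$. Linear and quadratic fits therefore need only (a) and (b), however unequal the concentrations. For $p\ge3$ and a common $\kappa$, condition (c) reads $\kappa^{d/2+p-2}/n\to0$. This holds for the usual choice $\sigma\asymp h^m$.

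### 3.2 Limits of the statement

*Remark 2* The published formula (ii) omits $f(0)G_{p+1}$. Under (7), this term contributes only $O(h^{p+3})$ to the first entry of $b$, as shown in the Appendix. The published formula is therefore valid for the log-density estimate $\hat a_0$.

It is not valid for the whole vector. Take $d=1$, $p=2$, $f(u)\propto\exp(\sin^3u)$ and a von Mises kernel. The published expression is zero, whereas the slope has asymptotic bias equivalent to $\int K\sin^4/\int K\sin^2\sim3/\kappa$.

*Remark 3* Some tail condition is needed for $b$ to be the leading term. Take $d=p=1$, $f(u)=(2-\cos u)/(4\pi)$ and the wrapped Cauchy kernel, for which $\int K(u)\cos(ku)\,du=\rho^k$. The first entries of $\mathrm E[\ell]$ and $b$ are

$$\int K(1-\cos u)\,du=1-\rho\qquad\text{and}\qquad\frac12\int K\sin^2u\,du=\frac{1-\rho^2}4 .$$

Their ratio tends to $2$ as $\rho\to1$.

*Remark 4* Condition (c) cannot be omitted either. For $d=1$, $p\ge3$, a von Mises kernel and uniform $f$, it is necessary for (9). The Appendix contains the argument.

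## 4 Discussion

The linearization (3) uses only the sign of the kernel, the boundedness of $A$ and the convergence of the score to zero. Its quantitative form (4) holds for every sample size. The Jacobian is evaluated at the target alone, and the shape of the kernel enters only through $\phi$ and $\eta$. Signed kernels are not covered by this argument, although the proofs of (5) and (6) apply to them whenever $\tilde J$ is invertible.

We have not determined whether the part $\lambda h^p\to0$ of (c) can be removed. It is a restriction only when $p>\gamma$ and the bandwidths have very different orders, and it plays no role in Theorem 1 or in (8).

## Appendix

### Proof of Theorem 1

Existence and uniqueness follow from Sect. 2 and (b).

*Linearization.* Put $\delta=\hat a-\tilde a$, $Q=A'\delta$ and $\psi(t)=e^t-1-t$. System (1) says that $s=\int A(e^Q-1)w$. Subtracting $\tilde J\delta$, or multiplying by $\delta'$, gives

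$$s-\tilde J\delta=\int A\,\psi(Q)\,w,\qquad \delta's=\int Q(e^Q-1)\,w.\tag{10}$$

Since $\psi(t)=\int_0^t(e^y-1)\,dy$, and the integrand is increasing and vanishes at $0$,

$$0\le\psi(t)\le t(e^t-1)\qquad\text{for all real }t.\tag{11}$$

As $|A|\le1$, it follows that

$$|s-\tilde J\delta|\le\delta's\le N|s|\,|\delta|.$$

Now $\mathrm E[s]=\int AK(f-e^{A'\tilde a})\to0$ by (a), because $f-e^{A'\tilde a}$ is continuous and vanishes at $0$. Each entry of $s$ has variance at most $n^{-1}\max f\int K^2$, which tends to zero by (b). Thus $s=o_P(1)$, proving (3).

For (4), the first identity in (10) gives $\|\delta-\ell\|\le\int\phi\,\psi(Q)\,w$. Split the integral in two.

- Where $\phi\le T\max(1,Q)$, we have $\phi\,\psi(Q)\le TQ(e^Q-1)$. This follows from (11) if $Q\le1$, and from $\psi(Q)\le e^Q-1$ if $Q>1$.
- Elsewhere $\phi>T$ and $Q<\phi/T$, so (11) gives $\psi(Q)\le|Q|e^{\phi/T}\le\|\delta\|\,\phi\,e^{\phi/T}$.

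By the second identity in (10), the integral is at most $T\delta's+\eta(T)\|\delta\|$. Finally, $\delta's=\delta'\tilde J\ell\le\|\delta\|\,\|\ell\|$.

*Bias.* Let $R=g-A'\tilde a=O(|u|^{p+1})$. By (2) and $f=f(0)+S_u'D_f(0)+O(|u|^2)$,

$$f-e^{A'\tilde a}=f(1-e^{-R})=fR+O(|u|^{2p+2})=B+o(|u|^m).$$

Substituting this in $\mathrm E[s]$ gives (5).

*Variance.* For a vector $v$, put $q=v'\tilde J^{-1}A$. Then $n\mathrm{Var}[v'\ell]=\int q^2K^2f-(\int qKf)^2$. We have $|f(u)-f(0)|\le C|u|^{1/2}$, and the Cauchy–Schwarz inequality gives

$$\Big(\int qKf\Big)^2\le\int q^2K^2|u|^{1/2}\,du\int f^2|u|^{-1/2}\,du.$$

The last integral is finite, so (6) follows. □

### Proof of Corollary 1

*Scaling.* Take $n$ so large that $h\le1$. Put $z_j=u_j/h_j$ and $x_j=\sin(u_j)/h_j$, so that $|x|\le|z|$ and $|u|\le h|z|$. Since $A'\tilde a$ is bounded, (7) gives

$$c\,\mathbf 1\{|z|\le1\}\le Hw\le Ce^{-c|z|^\gamma},\tag{12}$$

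and the same bounds hold for $HK$.

Let $[v]$ be the largest absolute coefficient of $A'v$ as a polynomial in $x$. Then $|A'v|\le C[v](1+|z|)^p$. On $\{|z|\le1\}$, the variable $x$ covers $[-\frac12,\frac12]^d$ and $du\ge H\,dx$. The $L^2$ norm on this cube is equivalent to $[v]$, because the polynomials of degree at most $p$ form a finite-dimensional space. Hence

$$\|v\|^2\asymp[v]^2\asymp H\int(A'v)^2K^2,\qquad \phi\le C(1+|z|)^p.\tag{13}$$

For bounded $F$ we have $\|\tilde J^{-1}\int AKF\|\le\int\phi K|F|$. Changing variables to $z$ in (5) gives $\|\mathrm E[\ell]\|=O(h^{p+1})$ and, by dominated convergence, $\|\mathrm E[\ell]-b\|=o(h^m)$. Likewise $H\int(A'v)^2K^2|u|^{1/2}\le Ch^{1/2}[v]^2$, which with (6) and (13) completes (8). Also,

$$\mathrm E\|\ell-\mathrm E[\ell]\|^2\le\frac1n\int\phi^2K^2f\le C\sigma^2,$$

and $\sigma\to0$ by (b), since $\int K^2\asymp1/H$.

*The remainder.* From (13) and $|z|\le\pi/\min_jh_j$ we get $\phi\le C\lambda(1+|z|^\gamma)$. By (12), there is therefore a constant $C_0$ such that

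$$\eta(T)\le T^{-1}\int\phi^3e^{\phi/T}w\le C/T\qquad\text{for }T\ge C_0\lambda.$$

Take $T=C_0\lambda+\|\ell\|^{-1/2}$ in (4); if $\ell=0$, then $\delta=0$ and there is nothing to bound. Since $\lambda\ge1$, the factor in braces is at most $\frac12$ once $\lambda\|\ell\|$ is below a fixed constant. Then $\|\delta\|\le2\|\ell\|$ and

$$\|\delta-\ell\|\le C\big(\lambda\|\ell\|^2+\|\ell\|^{3/2}\big).\tag{14}$$

This bound is deterministic. It holds for any weight $w$ satisfying (12) and any $\delta,\ell$ with $\int A(e^{A'\delta}-1)w=(\int AA'w)\ell$.

We apply it twice, splitting the error at the population solution as in Loader (1996) and Hjort and Jones (1996). Let $a^*$ solve $\int AKe^{A'a}=\int AKf$. It exists by the ray argument of Sect. 2, with the sample average replaced by its expectation. The pair $(a^*-\tilde a,\mathrm E[\ell])$ satisfies the required equation. By (14), (c) and $3(p+1)/2>m$,

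$$\|a^*-\tilde a-\mathrm E[\ell]\|=O\big(\lambda h^{2p+2}+h^{3(p+1)/2}\big)=o(h^m).$$

Thus $r_1=a^*-\tilde a-b$ has the stated order.

Next, $|A'(a^*-\tilde a)|\le Ch^{p+1}\phi\le o(1)(1+|z|^\gamma)$. So $w^*=Ke^{A'a^*}$ also satisfies (12), and $\int\phi^2|w^*-w|\to0$ by dominated convergence in $z$. Consequently $J^*=\int AA'w^*$ equals $\{1+o(1)\}\tilde J$ as a quadratic form. System (1) can be written as

$$\int A\big(e^{A'(\hat a-a^*)}-1\big)w^*=J^*\ell^*,\qquad \ell^*=(J^*)^{-1}\tilde J(\ell-\mathrm E[\ell]),$$

and $\|\ell^*-(\ell-\mathrm E[\ell])\|=o_P(\sigma)$. By (14) and (c),

$$\|\hat a-a^*-\ell^*\|=O_P(\lambda\sigma^2+\sigma^{3/2})=o_P(\sigma).$$

This proves (9). □

### Details for Remark 2

Let $p$ be even, and let $q$ be the projection of $G_{p+1}$ in $L^2(K)$ onto the sin-polynomials of degree at most $p$. Since $K$ is symmetric, $q$ is odd. It therefore has degree at most $p-1$ and vanishes at $0$. Its $L^2(K)$ norm is $O(h^{p+1})$, so $|q|\le Ch^{p+1}(1+|z|)^p$ by (13).

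Using $f(0)K=\{1-S_u'\tilde a_1+O(|u|^2)\}w$, we obtain

$$\tilde J^{-1}\int AKf(0)G_{p+1}=\tilde J^{-1}\int AKf(0)q=\tilde J^{-1}\int A\,(1-S_u'\tilde a_1)q\,w+r,$$

with $\|r\|=O(h^{p+3})$. The first term on the right is the coefficient vector of $(1-S_u'\tilde a_1)q$, a sin-polynomial of degree at most $p$. Its constant term is zero. □

### Details for Remark 4

Here $b=\mathrm E[\ell]=0$, $h=\kappa^{-1/2}$ and $\lambda=h^{2-p}$. If (c) fails, then $\lambda\sigma\ge c$ along a subsequence. On it $h^m=o(\sigma)$, so (9) would give $\|\delta-\ell\|=o_P(\sigma)$.

By (8), (12) and (13), the coefficient of $x^p$ in $A'\ell$ has variance of exact order $\sigma^2$, and is a sum of independent centred terms bounded by $C\sigma^2$. Fix $M>0$. By the Lindeberg central limit theorem, the coefficient of $x^p$ in $Q=A'\delta$ would exceed $M\sigma$ with probability bounded away from zero. The other coefficients would be $O_P(\sigma)$. On that event, wherever $\sin u\ge\frac12$,

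$$Q(u)\ge\{2^{-p}M-o_P(1)\}\sigma h^{-p}=\{2^{-p}M-o_P(1)\}\lambda\sigma\kappa .$$

Choose $M$ with $2^{-p}Mc>3$. Since $K\ge e^{-2\kappa}/(2\pi)$, the right-hand side of the first equation in (1) would exceed a constant multiple of $e^\kappa$ with probability bounded away from zero. The left-hand side is non-negative and has mean $1/(2\pi)$, which contradicts Markov's inequality. □
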